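\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}
\newcommand{\mycase}[1]{\smallskip\noindent{\it Case #1.}}

\title{Paging with Few Bookmarks: A Logarithmic Lower Bound,\\
Nearly Tight for Almost Optimal Competitiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bookmark is the stored name of a page that is not in the cache. We ask how
many bookmarks a randomized paging algorithm needs in order to reach, or to
approach, the optimal competitiveness $H_k$. The supply of pages is unbounded,
names can only be tested for equality, and all other memory is free. For
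sufficiently large cache size $k$, we prove that an algorithm with at most
$(\ln k)/100$ bookmarks has competitiveness at least $H_k+10^{-6}$. We also give
an $(H_k+\eps)$-competitive algorithm with $O(\eps^{-4}\log k\,(\log\log k)^2)$
bookmarks, for $0<\eps\le1$. Thus, for each fixed $0<\eps<10^{-6}$, the number
of bookmarks needed for competitiveness $H_k+\eps$ is $(\log k)^{1+o(1)}$. For
competitiveness exactly $H_k$ we show that it lies between $\Omega(\log k)$ and
$O(\log^2k)$.
\end{abstract}

\section{Motivation and Background}\label{sec:background}

This paper concerns the trade-off between the competitiveness of a randomized
paging algorithm and the number of ejected pages it remembers. No algorithm for
a cache of size $k$ is better than $H_k$-competitive, where
$H_k=\sum_{i\le k}1/i$ \cite{FKL}. The algorithm PARTITION \cite{MS} meets this
bound with an unbounded number of bookmarks, and EQUITABLE \cite{ACN} meets it
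with $O(k^2\log k)$. Bein, Larmore and Reischuk \cite{BLR} used knowledge states
to obtain optimal algorithms with one bookmark for $k=2$ and two for $k=3$. They
left open whether $O(k)$ bookmarks always suffice. The journal version, with
Noga \cite{BLNR}, shows that they do, and Moruz and Negoescu \cite{MN} lowered
the number to $O(k/\log k)$, the best published bound known to us. In the other
direction, an optimal algorithm for $k=2$ needs at least one bookmark
\cite{BFL}; see also \cite{CKN}. We know of no published lower bound that grows
with $k$.

We prove such a bound, and we show that it is nearly tight once an arbitrarily
small constant may be added to the competitiveness. The following results hold
for all sufficiently large $k$, in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item With at most $(\ln k)/100$ bookmarks, the competitiveness is at least
$H_k+10^{-6}$ (Theorem~\ref{thm:lower}).
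\item For $0<\eps\le1$, competitiveness $H_k+\eps$ is achieved with
$O(\eps^{-4}\log k\,(\log\log k)^2)$ bookmarks (Theorem~\ref{thm:eps}).
\item Competitiveness exactly $H_k$ is achieved with $O(\log^2k)$ bookmarks
(Theorem~\ref{thm:exact}).
\end{enumerate}
We do not close the gap between the first and the third result.

Both of our algorithms keep a knowledge state, that is, a distribution on caches
together with an estimate of the adversary's work function, for as long as it
involves few pages. When it grows too large they enter a \emph{timed mode},
which forgets almost all ejected pages. The difficulty is to return from that
mode, since the work function has been lost. The first algorithm restarts from
nothing, at an amortized cost of about $\log^2k$. The second pursues all
plausible work functions at once, at an amortized cost of about $\log k$. The
lower bound exploits the same loss of information: requests to forgotten pages
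conceal the arrival times of new pages.

Several ingredients come from earlier work. The nested sets describing a work
function are from \cite{MS,KP}, and the bookkeeping in Section~\ref{sec:exact}
is that of PARTITION, with a forgiveness step in the spirit of \cite{ACN,BLR}.
Choosing the cache by random page priorities is the idea of OnlineMin
\cite{BMN}, and our use of exponential perturbations follows \cite{KV}. The
deadlines of the timed mode resemble those of GreedyDual \cite{Young}. Its
exponentially growing ejection probabilities, and the way it charges the
adversary, come from the primal-dual algorithm of \cite{BBN}.

Section~\ref{sec:timed} analyzes the timed mode, and Section~\ref{sec:alg} gives
the two algorithms. Section~\ref{sec:lower}, which depends only on
Section~\ref{sec:model}, proves the lower bound. Section~\ref{sec:open} lists
what remains open.

\section{The Bookmark Model of Online Paging}\label{sec:model}

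There are infinitely many pages. An algorithm \emph{with $b$ bookmarks} stores
the names of its $k$ cached pages and of at most $b$ others. When a page is
requested, the algorithm learns only which stored name matches it, or that none
does. It must have that page in its cache to serve the request, and it pays $1$
for each page it loads. As in \cite{BLR}, it may also change its cache between
requests, here by loading bookmarked pages. Computation, randomness, and memory
that holds no names are unrestricted. We call a page \emph{absent} if it is not
in the cache.

An algorithm is \emph{$C$-competitive} if, on each fixed request sequence, its
expected cost is at most $C$ times the optimal cost plus a constant. We fix an
optimal offline algorithm that loads pages only on request, call it the
\emph{adversary}, and denote its current cache by $\mathcal O$.

Throughout, $k$ is sufficiently large, $H=H_k$, and $x^+=\max(x,0)$. Implied
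constants are absolute. A \emph{value} $v_p$ is an exponential random variable
of mean $1$, and different pages have independent values. For a function on
pages we write $v(X)=\sum_{p\in X}v_p$.

\section{The Timed Mode}\label{sec:timed}

Fix $\eps\in[H^{-1/4},1]$ and let
\[
Y=H-\ln\ln H,\qquad M=\lceil\eps^{-1}H\ln H\rceil,\qquad \kappa=\eps/(2H).
\]

\myparagraph{States.}
The mode starts with a set $V$ of $k+m$ stored pages, where $m\ge M$, and with
\emph{deadlines} $d_p\in[0,Y]$ such that $S=\sum_{p\in V}e^{-d_p}=O(m)$. Page $p$
receives the \emph{key} $d_p-v_p$. Pages outside $V$ have key and deadline
$-\infty$. The cache always consists of the $k$ pages with the largest keys; the
calling algorithm pays for arranging this at the start. In the analysis, a
forgotten page retains its key and deadline.

Let $\tau=z_1<\dots<z_M$ be the $M$ smallest keys in the cache, and define $c$ by
\begin{equation}\label{eq:c}
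\sum_{j=1}^M M^{\max(c-z_j,\,-1)}=2 .
\end{equation}
The solution is unique and $|c-\tau|<1$. We use $c$ as a version of $\tau$ that
is less sensitive to single keys.

\myparagraph{Actions.}
A request is processed as follows, with $c$ computed before the request.
\begin{enumerate}
\item The requested page gets deadline $c^++Y$ and key $c^++T$. Here $T$ is
drawn independently from $[3,Y]$ with density $\eta e^{T-3}$. Note that
$k\eta=O(\ln H)$.
\item On a miss, the page with key $\tau$ is ejected.
\item The bookmarks are the $M$ absent pages with the largest keys. This list
can be maintained, since a miss adds one page at its top and takes at most one
page out of it.
\end{enumerate}
A new key exceeds both $\tau+2$ and $c+1$, so neither $\tau$ nor $c$ ever
decreases.

\myparagraph{The Clock.}
Let $\tau_t$ be the value of $\tau$ after $t$ requests. A clock $\theta$ starts
at $0$ and, after request $t\ge0$, runs up to $\tau_t^+$. Thus the state at
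reading $\theta$ is the state after the first $t$ with $\tau_t>\theta$. A reading
is \emph{quiet} if $\theta>Y$ and the smallest bookmarked key is at most
$\theta-Y$. During quiet readings an independent alarm rings at rate $\kappa$,
and the mode ends at its first ring. Let $D$ be the reading at which the mode,
or the input, ends. Let $N$ be the number of misses in the mode, and $P$ the
adversary's cost in the mode.

A page is \emph{live} if its deadline exceeds $\theta$. Let $k+n(\theta)$ be the
number of live pages, and let $r(\theta)$ be the number of pages of $\mathcal O$
that are not live. All cached pages are live, and exactly $n+r$ live pages lie
outside $\mathcal O$. At a quiet reading every live page has a key above
$\theta-Y$. Hence, at such a reading, all live pages are stored and $n<M$. Put
$I=\int_0^Dn\,d\theta$ and $R=\int_0^Dr\,d\theta$.

An \emph{item} is one assignment of a key to a page; it lasts until the next
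request to that page. If the item is ejected at a miss, let $\varphi$ be its term
in \eqref{eq:c} just before that miss. Otherwise let $\varphi=0$. Later keys
depend on earlier ones through $c$, and our first lemma controls this
dependence.

\begin{lemma}\label{lem:influence}
Disregard the alarm. Fix an item and all draws but its own, and view the run as
a function of its key $z$. Let $e(z)$ be the value of $\tau$ just before the item
ends, or at the end of the input.
\begin{enumerate}[(a)]
\item The function $e$ is nondecreasing and Lipschitz.
\item If $z<z'$, each other key is either the same in the two runs or at least
$z+2$ in both.
\item Almost surely, $e(z)>z$ implies $e'(z)\le\varphi$.
\end{enumerate}
Moreover, in the run with the alarm,
$\sum\varphi\le2+2N/M+2(D+2-\tau_0)\ln M$ if $N>0$.
\end{lemma}

\begin{proof}
Both $c$ and $\tau$ are monotone functions of the current keys and commute with
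translation. This gives (a).

For (b), use induction on the requests. The current keys of the two runs agree
when truncated at $z$. By \eqref{eq:c}, either $c$ is the same in both runs, or
$c\ge z-1$ in both. In the latter case both new keys are at least $z+2$.

For (c), the map from draws to keys is triangular with unit diagonal, so the
keys have a joint density. We may therefore ignore ties and kinks in
\eqref{eq:c}. Call $z_j$ \emph{close} if $z_j<c+1$. The terms of the close keys
sum to at least $1$. The derivative of $c$ with respect to $z$ is the average of
the derivatives of the close keys, weighted by their terms. Any other key with a
nonzero derivative was issued after our item became close, and so exceeds $z+2$.
While our item is cached, all close keys are below $\tau+2\le z+2$. Hence, in
that period, the derivative of $c$ is at most $M^{c-z}\le\varphi$. After the
ejection, averaging preserves this bound. If the item is absent from the start,
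all these derivatives vanish. Finally, $e(z)>z$ means that $e(z)$ is the key of
another item.

An ejection replaces the term $\varphi$ in \eqref{eq:c} by a term of size at most
$2/M$. Raising $c$ by $x$ multiplies the sum by at most $M^x$. So $c$ rises by at
least $(\varphi-2/M)/(2\ln M)$. Before the last miss $c$ rises by at most
$D+2-\tau_0$ in total, and the last miss has $\varphi\le2$.
\end{proof}

Let $S(\theta)=\sum_{p\text{ live}}e^{\theta-d_p}$. Let $S'$ and $r'$ be the
values of $S(\theta)$ and $r(\theta)$ when the alarm rings, and let $J'$ be the
value of $\sum_{p\notin\mathcal O}(d_p-\theta)^+$ at that time. All three are
zero if the input ends first.

\begin{lemma}\label{lem:count}
We have
\begin{align}
m+\E N-\E\textstyle\sum\varphi&\le(1+\kappa)(\E I+S)+\eta\,\E(kD+I),
\label{eq:misses}\\
\E S'&\le M+O(\kappa)\,(m+\E N+\ln H\cdot\E D).\label{eq:mass}
\end{align}
\end{lemma}

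\begin{proof}
Fix an item and all other draws. Its key $z$ has a density $f$ with $f'=f$ on an
interval $[a,d]$, where $d$ is its deadline. For an initial item $a=-\infty$, and
otherwise $f(a)=\eta$. Let $W_z(\theta)$ be the probability that the alarm has not
rung before reading $\theta$. By Lemma~\ref{lem:influence}(b), for $\theta\le z$
this equals a nonincreasing function $W(\theta)$ that does not depend on $z$. Let
\[
g(z)=(\min(e(z),d)-z)^+,\qquad\gamma(z)=(1-e^{-\kappa g(z)})/\kappa .
\]
Without the alarm, $g>0$ exactly when the page is absent at some time during the
item. Almost everywhere on $\{g>0\}$ we have $g'\le\varphi-1$, and so
\[
(fW\gamma)'\le fW\bigl(\gamma+(1-\kappa\gamma)(\varphi-1)\bigr)
\le fW\bigl((1+\kappa)\gamma+\varphi-1\bigr).
\]
The derivative vanishes almost everywhere on $\{g=0\}$, and $\gamma(d)=0$.
Integration gives
\begin{equation}\label{eq:item}
\E\bigl[W(z)(1-\varphi)\mathbf 1_{g>0}\bigr]
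\le(1+\kappa)\,\E[W(z)\gamma(z)]+f(a)W(a)\gamma(a),
\end{equation}
where the last term is zero for an initial item.

Sum \eqref{eq:item} over the items. The left side becomes that of
\eqref{eq:misses}. Since the alarm has rate at most $\kappa$, we have
$W(z)\gamma(z)\le\int_z^{z+g}W_z(\theta)\,d\theta$. At a reading
$\theta\ge0$ in $(z,z+g)$, the item is current, live and absent. Negative
$\theta$ occur only for initial items, and contribute at most
$\sum_p\E(v_p-d_p)^+=S$. So the terms $\E[W\gamma]$ sum to at most $\E I+S$.
Similarly, since $e(a)\le e(z)$, the quantity $W(a)\gamma(a)$ is, for every $z$,
at most the expected clock time during which the item is current and live. These
times sum to at most $\E(kD+I)$. This proves \eqref{eq:misses}.

Absent pages contribute at most $M$ to $S'$. Cached pages contribute, in
expectation, at most $\kappa$ times the expected integral of their terms
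$e^{\theta-d}$ over $Y<\theta<D$. Items with $\theta<a+1$ contribute at most
$ke^{4-Y}=O(\ln H)$ to the integrand.

To bound the rest, call an item \emph{passed} if, just before it ends, at least
$k-1$ other current keys are at least $z+1$. If an item is cached at a reading
$\theta\ge a+1$, then by Lemma~\ref{lem:influence}(b) it is passed in the run
where its key is $\theta-1$. Also
$W(\theta)e^{\theta-d}\le e\,W(\theta-1)f(\theta-1)$. Thus the remaining expected
integral is at most $e$ times the expected number of passed items with keys in
$[0,D]$. At most $m+N$ of these are ever absent. Each of the others ends as the
smallest cached key, whereupon $\tau$ rises by at least $1$ or the input ends.
There are at most $D+1$ of those.
\end{proof}

\begin{lemma}\label{lem:timed}
Let $J=d(V\setminus\mathcal O)$ and $\ell=|V\setminus\mathcal O|$ at the start of
the mode. Then
\[
\E[N+J'+2Hr'+S']\le J+S-m+H\,\E P+O(M+\eps\ell).
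\]
\end{lemma}

\begin{proof}
A \emph{stretch} is a maximal period that a page with a finite key spends
outside $\mathcal O$. There are at most $\ell+P$ stretches, and the key and
deadline are constant in each. A stretch that begins with an ejection by the
adversary has a deadline at most $Y+1$ ahead of the clock. Hence
\begin{equation}\label{eq:dual}
I+R+J'\le J+(Y+1)P\le H(\ell+P).
\end{equation}

At a reading $\theta>Y$ that is not quiet, $M$ absent pages have keys in
$(\theta-Y,\theta]$. At most $n+r$ of them lie in $\mathcal O$, because the two
caches have equal size. Each of the others is in a stretch, and a stretch is
counted in this way for clock time at most $Y$. So these readings have total
length at most $2H(\ell+P)/M$. The quiet readings have expected length at most
$1/\kappa$. Writing $K=\ell+\E P\ge m$, we get
\[
\ln H\cdot\E D=O(M+\eps K).
\]

Since $m$ initial keys lie below $\tau_0$, we have $\E(-\tau_0)^+\le S/m=O(1)$.
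Also $\ln M=O(\ln H)$, and $\kappa$, $\eta$ and $1/M$ are all $O(\eps/H)$.
Lemmas~\ref{lem:influence} and~\ref{lem:count} therefore give
\[
\E N\le\E I+S-m+O(M+\eps K),\qquad\E S'=O(M+\eps K).
\]
Furthermore, $2H\,\E r'\le2H\kappa\,\E R\le\E R$. Add these three bounds and apply
\eqref{eq:dual}. The coefficient of $\E P$ is $Y+O(1)\le H$.
\end{proof}

\section{Knowledge State Algorithms for the Cache Problem}\label{sec:alg}

We describe work functions by \emph{boards}. A board consists of a set $V$ of
stored pages and of \emph{tokens} $1,2,\dots$ with nested \emph{ranges}
$U_1\subseteq U_2\subseteq\dots\subseteq V$. To \emph{place} tokens is to put them
on distinct pages of their ranges. All tokens can be placed if and only if
$|U_j|\ge j$ for every $j$. For $X\subseteq V$ with $|V\setminus X|=k$, let
\[
\delta(X)=|(V\setminus X)\setminus\mathcal O|
\]
be the distance from the cache $V\setminus X$ to that of the adversary. The
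\emph{empty board} has no tokens, and its set $V$ is the cache. Both algorithms
start with it. In the analysis the adversary serves each request first.

\subsection{An Optimally Competitive Algorithm}\label{sec:exact}

Let $b=\lceil2H^2\rceil$. The algorithm $\calA_0$ uses the timed mode with
$\eps=1$.

\myparagraph{States of $\calA_0$.}
The board has $m\le b$ tokens and $k+m$ pages. Each token carries an independent
uniformly random ordering of its range. The tokens are placed in the order
$1,\dots,m$, each on the first free page of its ordering. The occupied pages are
the bookmarks, and the rest of $V$ is the cache. Token $j$ chooses among
$n_j=|U_j|-j+1$ pages. We maintain
\begin{equation}\label{eq:inv}
2H(n_j-1)>j\qquad\text{for all }j .
\end{equation}

\myparagraph{Actions of $\calA_0$.}
Let $p$ be the request.
\begin{enumerate}
\item If $p\in V$, delete $p$ from all ranges.
\item If $p\notin V$, append a token with range $V$, and then add $p$ to $V$.
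\item While \eqref{eq:inv} fails, take the least $j$ for which it fails. Delete
the first $j$ tokens and the pages they occupy, and renumber. The numbers $n_i$
of the other tokens do not change.
\item If now $m=b$, call the timed mode, and afterwards continue with the empty
board. To define the deadlines, let $u_q$ be the size of the smallest of
$U_1,\dots,U_b,V$ that contains $q$. Let $d_q=0$ if $u_q\le2b$, and
$d_q=\ln(u_q/H)$ otherwise.
\end{enumerate}

Let $\Phi=\sum_j(H_{n_j}-1)$, and let $\delta$ be the minimum of $\delta(X)$ over
the sets $X$ that the tokens can occupy. Our potential is $\Phi+H\delta\ge0$.

\begin{lemma}\label{lem:exact}
For Actions 1--3, the expected cost plus the increase in potential is at most
$0$. For Action 4, including the timed mode, it is at most $H\,\E P$.
\end{lemma}

\begin{proof}
Condition on the boards so far. They depend only on orderings already deleted,
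so the remaining orderings are independent and uniform. Let $X$ attain $\delta$.

\mycase{1}
The page $p$ is occupied with probability at most $\sum_{j:\,p\in U_j}1/n_j$,
which is the decrease in $\Phi$. By induction on $j$, the first $j$ tokens still
occupy all their former pages other than $p$. So nothing except $p$ is loaded.
If $p\in X$, an augmenting path places the tokens on some $X-p+q$. Since
$p\in\mathcal O$, the distance $\delta$ does not increase.

\mycase{2}
The cost is $1$, and $\Phi$ increases by $H-1$. Since $p\in\mathcal O\setminus V$,
the set $(V\setminus X)\setminus\mathcal O$ is nonempty. Putting the new token
there shows that $\delta$ decreases by at least $1$.

\mycase{3}
There is no cost. Modify the placement on $X$ by moving the first $j$ tokens to
their actual positions. Move any later tokens that sit in $U_j$ to the remaining
$n_j-1$ pages of $U_j$. This shows that $\delta$ increases by at most
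$|U_j\setminus X|\le n_j-1$. If $n_j>1$, then $n_i\ge2$ for all $i\le j$, and
$\Phi$ decreases by at least $j/2\ge H(n_j-1)$.

\mycase{4}
The deadlines lie in $[0,Y]$. The $i$th smallest $u_q$ is at least $i$, so
$S\le2b+H\cdot H_{k+b}=O(b)$. We claim that $d_q\le\ln(6Hn_j/j)$ for $q\in U_j$.
If $d_q=0$, this follows from \eqref{eq:inv}. Otherwise $|U_j|>2b$, so
$u_q\le2n_j$, and it follows from $j\le3H^2$. Summing over the tokens, with
$\ln n_j\le H_{n_j}$ and $b!\ge(b/e)^b$, gives
\[
J\le d(X)+Y\delta\le\Phi-b\ln H+O(b)+Y\delta .
\]
Also $\ell\le b+\delta$. Arranging the cache costs at most $b$, and the potential
after the mode is at most $H(M+r')$. By Lemma~\ref{lem:timed}, the expected cost
plus the final potential is at most
\[
\Phi+(Y+O(1))\delta+H\,\E P+\bigl(HM-b\ln H+O(b)\bigr).
\]
The last bracket is negative, since $HM\le H^2\ln H+H$.
\end{proof}

Outside the timed mode, each page the adversary loads raises the potential by at
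most $H$. Thus:

\begin{theorem}\label{thm:exact}
For sufficiently large $k$, $\calA_0$ is $H_k$-competitive and uses at most
$\lceil2H_k^2\rceil$ bookmarks.
\end{theorem}

\subsection{An Almost Optimally Competitive Algorithm}\label{sec:eps}

The restart cost $HM$ forced $b$ to be of order $H^2$. We now avoid this cost by
using more tokens than there are bookmarks, and learning which tokens to follow.
Let $H^{-1/4}\le\eps\le1/4$, and put
\[
b=\lceil\eps^{-4}H\ln^2H\rceil,\qquad C=H+c_0\eps\le 2H,
\]
where $c_0\ge11$ is an absolute constant to be chosen later.

\myparagraph{States of $\calA_\eps$.}
The board has $s\le b$ \emph{compulsory} tokens of weight $0$, and
$n\le M(H+1)$ \emph{optional} tokens with real weights $\omega_i$. It has $k+m$
pages, where $m=s+m_0$ and $0\le m_0\le\min(n,M)$. We maintain that all tokens can
be placed at once, and that no $j\ge1$ compulsory tokens have their ranges inside
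a set of $j$ pages. Note that $H_{|V|}\le H+\eps$.

A \emph{placement} uses all compulsory tokens and any number of optional ones.
Let $w(X)$ be the least weight of a placement that occupies exactly $X$, or
$\infty$ if there is none. Each page receives a value $v_p$ when it joins the
board. Define
\[
f_r=\max_{|X|=s+r}\bigl(v(X)-w(X)\bigr)\quad(0\le r\le n),\qquad
B(\theta)=\mathop{\rm argmax}_X\bigl(v(X)-w(X)-\theta|X|\bigr).
\]

\begin{lemma}\label{lem:assign}
The following hold almost surely.
\begin{enumerate}[(a)]
\item The sequence $f$ is concave. Each $f_r$ is attained by a unique set $B_r$,
and $B_0\subset\dots\subset B_n$.
\item For any real vector $v$, a set with finite $w$ maximizes $v(X)-w(X)$ among
sets of its size if no exchange of a single page improves it.
\item For all but finitely many $\theta$, deleting $p$ from all ranges changes
$B(\theta)$ only if $p\in B(\theta)$, and then replaces $p$ by at most one page.
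Adding a token adds at most one page to $B(\theta)$ and removes none. Here we
assume that the compulsory tokens can still be placed.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are standard consequences of the $M^\natural$-concavity of the
value function $-w$ of an assignment problem \cite{Murota}. For (c), decompose
the difference of the optimal placements before and after the change into
alternating paths and cycles. A component that avoids the deleted page or the
new token can be switched in either placement. By optimality and uniqueness it
does not alter the occupied set. The remaining path ends either at a token that
goes out of use or at a newly occupied page.
\end{proof}

The \emph{score} $\sigma_p$ is $+\infty$ for $p\in B_0$, is $f_r-f_{r-1}$ for
$p\in B_r\setminus B_{r-1}$, and is $-\infty$ for the other pages of $V$. Thus
$B(\theta)=\{p:\sigma_p>\theta\}$. Let $\nu_\sigma$ be the distribution on
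$m$-element sets $X$ with probabilities proportional to $e^{\eps\sigma(X)}$,
infinite scores being understood as limits. Given the board and the values, the
set of bookmarks will have distribution $\nu_\sigma$. The rest of $V$ is the
cache. The next lemma lets us move cheaply between such distributions.

\begin{lemma}\label{lem:couple}
\begin{enumerate}[(a)]
\item Raising $\sigma_p$ can be coupled so that $X$ changes only by $p$ replacing
another page.
\item Suppose that $\sigma'_q\ge\sigma_q$ for all $q\ne p$, and that
$|\{q:\sigma'_q>\theta\}|\le|\{q:\sigma_q>\theta\}|$ for almost all $\theta$. Then
$X\sim\nu_\sigma$ and $X'\sim\nu_{\sigma'}$ can be coupled with
$X\setminus X'\subseteq\{p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By taking limits we may assume that all scores are finite. Independent Bernoulli
variables conditioned on their sum are stochastically increasing in that sum
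\cite{Efron}. So $X-p$ given $p\in X$ can be coupled to be a subset of $X$ given
$p\notin X$. Neither conditional law depends on $\sigma_p$, and (a) follows.

In (b), the nonempty intervals $[\sigma_q,\sigma'_q)$ with $q\neq p$ are disjoint
and lie in $[\sigma'_p,\sigma_p]$. Process them from the top. For each, lower the
score of $p$ to $\sigma'_q$ and then exchange the scores of $p$ and $q$. Finally
lower the score of $p$ to $\sigma'_p$. By (a), lowering removes only $p$ from
$X$. An exchange is realized by moving probability from sets $T+p$ to the
corresponding sets $T+q$, which also removes only $p$.
\end{proof}

\myparagraph{Actions of $\calA_\eps$.}
Let $p$ be the request. The cache follows the couplings given in the proof of
Lemma~\ref{lem:step}.
\begin{enumerate}
\item If $p\notin V$, append a compulsory token with range $V$, and then add $p$
to $V$.
\item If $p\in V$, delete $p$ from all ranges.
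\begin{enumerate}[(i)]
\item If all tokens can still be placed, the update is complete.
\item Otherwise, take the least $j$ with $|U_j|<j$, and let
$\Gamma=\{1,\dots,j\}$. By the invariant, $\Gamma$ contains an optional token. Let
$i$ be a heaviest one. Give it the range $V-p$ and the weight $\omega_i+C$.
\end{enumerate}
\item While some $j\ge1$ compulsory tokens have their ranges inside a set of $j$
pages, delete these tokens and pages.
\item If now $s=b$, call the timed mode as in Lemma~\ref{lem:enter}, and
afterwards build a new board as in Lemma~\ref{lem:leave}.
\end{enumerate}
Between calls of the timed mode the board evolves deterministically, so the
values remain independent exponentials.

\myparagraph{The Potential.}
Define
\[
F(f)=f_0+\frac1\eps\ln\sum_{T\subseteq[n],\,|T|=m_0}
\exp\Bigl(\eps\sum_{r\in T}(f_r-f_{r-1})\Bigr),\qquad
G=\min_{|X|=m}\bigl(w(X)+C\delta(X)\bigr),
\]
and let $\Psi=\E F(f)-m+G$. Since $F\ge f_{m_0}$, we have $\Psi\ge0$.

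Let $y_r$ be the $\nu_\sigma$-probability of the page in $B_r\setminus B_{r-1}$,
with $y_0=1$ and $y_{n+1}=0$. Then
$\partial F/\partial f_r=y_r-y_{r+1}\ge0$, so $F$ is monotone on concave
sequences. Since $\partial f_r/\partial v_p=\mathbf 1_{p\in B_r}$, we also have
$\partial F/\partial v_p=\nu_\sigma(p\in X)$. Integrating by parts against the
exponential density gives
\begin{equation}\label{eq:memoryless}
\Pr(p\text{ is absent})=\E F-\E F|_{v_p=0}.
\end{equation}

\begin{lemma}\label{lem:step}
The expected cost plus the increase in $\Psi$ is at most $-(c_0-1)\eps$ for
Action 1, and at most $0$ for Actions 2 and 3.
\end{lemma}

\begin{proof}
Let $X$ attain $G$, and recall that $p\in\mathcal O$.

\mycase{1}
Regard $p$ as having score $+\infty$ before the request. By
Lemmas~\ref{lem:assign}(c) and~\ref{lem:couple}(b), only $p$ is loaded, and the
increase in $m$ pays for this. Each $f_r$ grows by at most $\max_qv_q$, so $\E F$
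grows by at most $H+\eps$. Putting the new token in
$(V\setminus X)\setminus\mathcal O$ shows that $G$ decreases by at least $C$.

\mycase{2(i)}
By the same two lemmas, nothing except $p$ is loaded. The new sequence is at most
$f|_{v_p=0}$, so \eqref{eq:memoryless} pays for $p$. If $p\in X$, an augmenting
path places the same tokens on some $X-p+q$. Hence $G$ does not increase.

\mycase{2(ii)}
Before the request, $\Gamma$ could be placed exactly on $U_j+p$. After it,
$\Gamma$ less any one token can be placed exactly on $U_j$, together with all
later tokens. Use primes for the board with both $p$ and $i$ deleted, and double
primes for the final board. We need two facts.

First, once $p$ is deleted, deleting $i$ does not change $w$. Indeed, given a
placement that uses $i$, follow the alternating path it forms with the placement
of $\Gamma-i$ on $U_j$. This replaces $i$ by an unused token of $\Gamma$, which is
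optional and no heavier.

Second, $w(X'+p)\le w'(X')+\omega_i$ for every $X'\subseteq V-p$. Here we follow
the alternating path from $p$ formed with the placement of $\Gamma$ on $U_j+p$.

Consider $G$. If $p\notin X$, the first fact gives $w''(X)\le w(X)$. If $p\in X$
and some token of $\Gamma$ is unused, we argue as in Case 2(i) and then apply the
first fact. Otherwise $\Gamma$ occupies $U_j+p$. Put $\Gamma-i$ on $U_j$, and put
$i$ in $(V\setminus X)\setminus\mathcal O$. The weight grows by $C$ and the
distance falls by $1$. So $G$ does not increase.

Next consider the cache. Let $Z=\max_{q\in V}v_q-C$, and let $\sigma^x$ be
$\sigma'$ with the score of $p$ set to $x$. We move in three steps:
\[
\sigma\ \longrightarrow\ \sigma^{-\omega_i}\ \longrightarrow\
\sigma^{-\omega_i+Z^+}\ \longrightarrow\ \sigma''.
\]
For $\theta<-\omega_i$, an optimal placement uses every token of $\Gamma$ that is
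present, since an unused one could be added at a profit. So
$B'(\theta)=B(\theta)-p$ for such $\theta$. For $\theta>-\omega_i+Z$, the changed
token $i$ is unused, so $B''(\theta)=B'(\theta)$. Together with
Lemma~\ref{lem:assign}(c), these observations show that
Lemma~\ref{lem:couple}(b) applies to the first and third steps. Let $y$ be the
probability of $p$ under the scores $\sigma^{-\omega_i}$. The second step raises
it to at most $ye^{\eps Z^+}$. Hence, given the values, the expected number of
pages loaded other than $p$ is at most $y(e^{\eps Z^+}-1)$.

Finally consider $F$. Let $f^x_r=\max(f'_r,f'_{r-1}+x)$, omitting undefined
terms. This is the concave sequence obtained from $f'$ by inserting the slope
$x$. The second fact gives $f|_{v_p=0}\ge f^{-\omega_i}$, and clearly
$f''\le f^{-\omega_i+Z}$. Moreover,
\[
F(f^{-\omega_i+Z})-F(f^{-\omega_i})=\eps^{-1}\ln(1-y+ye^{\eps Z})
\le y\,(e^{\eps Z}-1)/\eps .
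\]
By \eqref{eq:memoryless}, the expected cost plus the increase in $\E F$ is at
most $\E[y\psi]$, where
\[
\psi=(e^{\eps Z}-1)/\eps+e^{\eps Z^+}-1 .
\]
Since the sets $B'_r$ are nested, each slope of $f'$ is nondecreasing in the
values. So $y$ is nonincreasing in them, by Lemma~\ref{lem:couple}(a), whereas
$\psi$ is nondecreasing. Harris's inequality gives $\E[y\psi]\le\E y\cdot\E\psi$.

It remains to show $\E\psi\le0$. The variable $Z_0=\max_qv_q-H_{|V|}$ is
distributed as $\sum_{l\le|V|}(\xi_l-1)/l$, with independent exponentials
$\xi_l$. Hence $\E e^{tZ_0}\le e^{2t^2}$ for $0\le t\le1/2$. Using
$Z\le Z_0-10\eps$ and convexity,
\[
\E\psi\le(e^{-8\eps^2}-1)/\eps+2\eps\,\E e^{Z_0/2}\le-4\eps+4\eps=0 .
\]

\mycase{3}
The deleted pages are occupied by the deleted tokens in every placement. The
cost is zero, $G$ is unchanged, and both $\E F$ and $m$ decrease by $j$.
\end{proof}

We can afford to lose only $O(\eps)$ per bookmark on entering the timed mode. We
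achieve this by reusing the values $v_p$ in the initial keys.

\begin{lemma}\label{lem:enter}
When $s=b$, there are deadlines in $[0,Y]$, determined by the board, with
$S=O(m)$ and
\[
J+S-m+O(\eps\ell)\le\Psi+O(\eps b).
\]
The expected cost of arranging the cache for the keys $d_p-v_p$ is $O(\eps b)$.
\end{lemma}

\begin{proof}
Write $B=B_{m_0}$ and $f^*=f_{m_0}$. Below, $X$ ranges over $m$-element sets with
$w(X)<\infty$. There is a threshold $t_p$, independent of $v_p$, such that
$p\in B$ exactly when $v_p>t_p$. Put $d_p=\min(Y,\E t_p^+)$. By Jensen's
inequality $e^{-\E t_p^+}\le\Pr(p\in B)$, so $S\le m+O(\ln H)$. We first show that
\begin{equation}\label{eq:gap}
\max_X\bigl(d(X)-w(X)\bigr)\le\E f^*-m+O(\sqrt{mH}).
\end{equation}

Ignore pages that lie in no $X$. For $h\in B$ and $q\notin B$, let
$\Delta(h,q)=w(B)-w(B-h+q)$. By Lemma~\ref{lem:assign}(b), $B$ is optimal exactly
when $v_h-v_q\ge\Delta(h,q)$ for all such pairs. Therefore
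\[
t_h=\max_q\bigl(v_q+\Delta(h,q)\bigr),\qquad
t_q=\min_h\bigl(v_h-\Delta(h,q)\bigr).
\]
List $B$ as $h_1,\dots,h_m$, in order of the smallest range containing the page.
An earlier page can take the place of a later one in any placement, so
$\Delta(h_j,q)$ and $t_{h_j}$ are nondecreasing in $j$. Define
$\hat v_{h_j}=\min_{l\ge j}v_{h_l}$, and $\hat v_q=t_q$ for $q\notin B$. Then
$\hat v\ge t^+$, and $B$ satisfies the optimality conditions for $\hat v$ as well.
So, for every $X$,
\[
t^+(X)-w(X)\le\hat v(B)-w(B)=f^*-\sum_j(v_{h_j}-\hat v_{h_j}).
\]
Given $B$ and the values outside $B$, the excesses $\xi_j=v_{h_j}-t_{h_j}^+$ are
independent exponentials of mean $1$. Let $u=\lceil\sqrt{m/H}\,\rceil$. For
$j\le m-u$,
\[
v_{h_j}-\hat v_{h_j}\ge\xi_j-\min_{j\le l\le j+u}\xi_l
-\bigl(t^+_{h_{j+u}}-t^+_{h_j}\bigr).
\]
Since $t^+_{h_m}\le\max_qv_q$, the expected sum of these terms is at least
$(m-u)(1-1/u)-u(H+1)$. This proves \eqref{eq:gap}.

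Note that $\sqrt{mH}=O(\eps^2b)$. If $X$ attains $G$, then
$J\le d(X)+Y\delta(X)$ and $\ell\le m+\delta(X)$. Since $Y+O(\eps)\le C$ and
$f^*\le F$, the inequality of the lemma follows from \eqref{eq:gap}.

For the cost, let $T=\{p:v_p>d_p\}$. Then
\[
f^*=\sum_p(v_p-d_p)^+-\sum_{p\in B\triangle T}|v_p-d_p|+d(B)-w(B).
\]
The first sum has expectation $S$. By \eqref{eq:gap}, the second has expectation
$O(\eps^2b)$. The expected number of pages with $|v_p-d_p|\le\eps$ is $O(\eps S)$.
Hence $\E|B\triangle T|=O(\eps b)$. The set of $m$ pages with the smallest keys
contains $T$ or is contained in it, so it differs from $B$ in at most
$2|B\triangle T|$ pages. The current set of bookmarks contains $B_0$, so it differs
from $B$ in at most $2M=O(\eps b)$ pages.
\end{proof}

\begin{lemma}\label{lem:leave}
When the alarm rings, a board with $s=0$ can be set up at cost at most $M$, such
that $\Psi\le J'+Cr'+S'+O(\eps^{-1}M\ln H)$.
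\end{lemma}

\begin{proof}
Let $V$ be the set of live pages, all of which are stored, and let
$m_0=|V|-k<M$. Give page $p$ the \emph{level} $a_p=\lceil d_p-\theta\rceil$, which
lies in $[1,H+1]$. For a level $a$ with $l$ pages, create $\min(l,m_0)$ optional
tokens with weight $a$ and range $\{p:a_p\le a\}$. All tokens can be placed within
their own levels, and $w(X)=a(X)$ whenever $|X|=m_0$. Draw new values and sample
the bookmarks from $\nu_\sigma$, at cost at most $m_0$.

Choosing $X\subseteq V\setminus\mathcal O$ gives $G\le J'+m_0+Cr'$. Also
$\E f_{m_0}\le\sum_p\E(v_p-a_p)^+\le S'$, and
$F\le f_{m_0}+\eps^{-1}\ln\binom n{m_0}$.
\end{proof}

\begin{theorem}\label{thm:eps}
For sufficiently large $k$ and every $0<\eps\le1$, there is an
$(H_k+\eps)$-competitive algorithm with $O(\eps^{-4}\log k\,(\log\log k)^2)$
bookmarks.
\end{theorem}

\begin{proof}
Outside the timed mode, each page the adversary loads raises $\Psi$ by at most
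$C$. Consider a call of the timed mode, and note that
$\eps^{-1}M\ln H=O(\eps b)$. By Lemmas~\ref{lem:timed}, \ref{lem:enter}
and~\ref{lem:leave}, its expected cost plus the increase in $\Psi$ is at most
$H\,\E P+O(\eps b)$, with a constant that does not depend on $c_0$. If the input
ends during the call, we take the final potential to be $0$.

The call is preceded by at least $b$ executions of Action 1 on the current board.
By Lemma~\ref{lem:step}, these leave a surplus of $(c_0-1)\eps b$. So, for a large
enough $c_0$, the algorithm $\calA_\eps$ is $(H+c_0\eps)$-competitive. It uses at
most $b+M$ bookmarks. Now replace $\eps$ by $\eps/c_0$. If $\eps/c_0<H^{-1/4}$,
use Theorem~\ref{thm:exact} instead.
\end{proof}

\section{A Lower Bound on the Number of Bookmarks}\label{sec:lower}

We give a random input made of \emph{blocks}. It is generated in continuous time,
although the algorithm sees only the order of the requests. Notation is local to
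this section. Let
\[
n=\lfloor(\ln k)/40\rfloor,\qquad h=\lfloor10^{-5}n\rfloor .
\]
Let $a_j=20j$ for $0\le j\le n$, and $a_j=a_n+4(j-n)$ for $n<j\le n+h$. The
interval $[a_{j-1},a_j)$ is \emph{slot} $j$. It is \emph{long} if $j\le n$ and
\emph{short} otherwise. Put $T_1=a_{n+h}+1\le0.51\ln k$ and $T_2=a_n+\ln k-h$.

\myparagraph{Requests.}
A block starts at time $0$ with $k$ \emph{active} pages. Each active page is
requested according to an independent Poisson process of rate $1$. For each slot
$j$, a page $p_j$ never seen before is requested at a time $\beta_j$ and becomes
active. For a long slot, $\beta_j=a_j$. For a short slot, $\beta_j=a_j-\xi_j+u_j$.
Here $\xi_j$ is a bit that equals $1$ with probability $1/3$, and $u_j$ is uniform
in $[0,1/10]$, all independently.

\emph{Layer} $j$ is the set of active pages whose latest request lies in slot
$j$. Let $\rho_j$ be the first time from $T_1$ on at which this layer has at most
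one page. That page, if there is one, is then \emph{retired}: it is never
requested again. The block ends at $\max(T_2,\max_j\rho_j)$.

A page of a short layer $j$ is \emph{early} if its latest request precedes
$a_j-1$. The block is \emph{good} if every layer is nonempty at $T_1$, and at
$T_2$ every short layer has at least two pages, of which a fraction
$\pi_j\ge1/3$ is early.

In a good block we choose at time $T_2$ which page of each short layer will be
retired, and we condition the Poisson processes on these choices. If $\xi_j=1$,
we choose an early page. If $\xi_j=0$, we choose an early page with probability
$(3\pi_j-1)/2$, and otherwise a page that is not early. Within each class the
choice is uniform. Two properties of this rule matter. By symmetry, it does not
change the law of the times $\rho_j$. And if $\xi$ is replaced in it by an
independent copy, the choices are uniform in the layers, so the continuation is
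the unconditioned Poisson process.

After a good block, the next block starts with the $k$ pages still active. After
any other block, it starts with the same $k$ pages as that block did, and any
retirements among them are cancelled.

\begin{lemma}\label{lem:blockopt}
The input can be served offline at expected cost $n+h+o(1/H)$ per block.
\end{lemma}

\begin{proof}
Every layer has expected size at least $k^{0.48}$ at $T_1$. Disregarding
retirement, every short layer has expected size at least $e^h=k^{\Omega(1)}$ at
$T_2$. Apart from the $O(\log k)$ new pages, each of its pages is early with
probability $(e^{-1}-e^{-4})/(1-e^{-4})>0.35$. By Chernoff's bound, the block is
good with probability $1-k^{-\omega(1)}$.

In a good block, the page retired from layer $j$ has its last request before
$\beta_j$. Ejecting it for $p_j$ serves the block at cost $n+h$ and leaves the
active pages in the cache. In any other block, pay for every request and restore
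the initial cache. The number of requests has second moment polynomial in $k$, so
such blocks contribute $o(1/H)$.
\end{proof}

Fix a deterministic algorithm with at most $n/2$ bookmarks, and condition on
everything before the block. The \emph{window} of a short slot $j$ is
$[a_j-1,a_j+1]$. Let $R_j$ be the set of pages that are active but not stored at
the start of this window and are requested within it.

The \emph{record} $Z$ is the timed history of the block up to $T_2$, with one kind
of information removed. It lists $R_j$, but the pages of $R_j\cup\{p_j\}$ get new
labels, in the order of their first requests in the window. The record does not
say which label belongs to which page. All these first requests look alike to the
algorithm. So $Z$ determines, in terms of the current labels, the state of the
algorithm at $T_2$, the active pages, the layers, and their early pages.

\begin{lemma}\label{lem:info}
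The mutual information between $\xi$ and $Z$ is at most $90h/n$ nats.
\end{lemma}

\begin{proof}
Consider window $j$, given $\xi$ and the earlier record. At least $n/2$ active
pages are not stored, and each belongs to $R_j$ independently with probability
$1-e^{-2}$. So $r=|R_j|$ satisfies $\E[1/(r+1)]\le3/n$.

Measure time from the start of the window. Given $R_j$, the first requests to its
pages are independent, with density $q(x)=e^{-x}/(1-e^{-2})$ on $[0,2]$. The first
request to $p_j$ has density $\lambda q$, where $\lambda$ depends on $\xi_j$ and
$\lambda\le30$. The record shows only the unordered set of times
$\{x_0,\dots,x_r\}$. Relative to $r+1$ independent draws from $q$, this set has
density $\frac1{r+1}\sum_i\lambda(x_i)$. Its relative entropy is at most the
variance of this density, which is at most $30/(r+1)$.

Every other part of the record has a conditional law that does not depend on
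$\xi$. Let $Q$ be the law of the record when $\lambda$ is replaced by $1$ in every
window. The windows are disjoint, so by the chain rule the expected relative
entropy of $Z$ given $\xi$, with respect to $Q$, is at most $90h/n$. This bounds
the mutual information.
\end{proof}

\begin{lemma}\label{lem:blockalg}
The expected cost of the algorithm in a block is at least $(n+h)H+0.13h$.
\end{lemma}

\begin{proof}
At time $t$, at least $m(t)=|\{j:\beta_j\le t<\rho_j\}|$ active pages are absent.
A layer with $s\ge1$ pages needs expected time $H_s-1$ to shrink to one page. The
size of layer $j$ at $T_1$ is concentrated around
$ke^{a_j-T_1}(1-e^{a_{j-1}-a_j})$. Hence
\[
\E\rho_j=a_j+H-1+\ln(1-e^{a_{j-1}-a_j})+o(1),
\]
and therefore
\begin{align}
n+h+\E\int_0^\infty m\,dt
&\ge(n+h)H+h\bigl(\tfrac13-\tfrac1{20}+\ln(1-e^{-4})\bigr)-2e^{-20}n-o(n)
\notag\\
&\ge(n+h)H+0.26h.\label{eq:fair}
\end{align}
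The first requests to the new pages cost $n+h$. Given the times $\beta_j$, the
other requests before $T_2$ are Poisson, so they cost at least
$\E\int_0^{T_2}m\,dt$ in expectation.

It remains to compare the number $N$ of misses after $T_2$ with
$A=\int_{T_2}^\infty m\,dt$. Let $\mu=\E A$. Disregarding retirement, layer $j$ has
expected size at most $2e^{h+a_j-a_n}$ at $T_2$. Since $H_s-1\le\ln s$, Jensen's
inequality gives
\[
\mu\le\sum_j\ln\bigl(1+2e^{h+a_j-a_n}\bigr)\le6h^2 .
\]

Let $\mathcal P$ be the joint law of $Z$ and the continuation after $T_2$. Let
$\mathcal P_0$ be the same law with the unconditioned Poisson continuation. These
arise by applying one random rule to $(Z,\xi)$ and to $(Z,\xi')$, where $\xi'$ is
an independent copy of $\xi$. So, by Lemma~\ref{lem:info}, the relative entropy of
$\mathcal P$ with respect to $\mathcal P_0$ is at most $90h/n$.

Under $\mathcal P_0$, misses occur with intensity at least $m(t)$. The exponential
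supermartingale of a counting process gives
$\E_{\mathcal P_0}\exp(-xN+(1-e^{-x})A)\le1$ for $x>0$. By the variational formula
for relative entropy,
\[
-x\,\E N+(1-e^{-x})\mu\le90h/n .
\]
With $x=1/(30h)$ this yields $\E N\ge\mu-x\mu/2-2700h^2/n\ge\mu-0.127h$. The lemma
now follows from \eqref{eq:fair}.
\end{proof}

\begin{theorem}\label{thm:lower}
For sufficiently large $k$, no randomized algorithm with at most $(\ln k)/100$
bookmarks has competitiveness less than $H_k+10^{-6}$.
\end{theorem}

\begin{proof}
We have $(\ln k)/100\le n/2$. Fix the random choices of the algorithm and apply
Lemma~\ref{lem:blockalg} to each block. As the number of blocks grows,
Lemma~\ref{lem:blockopt} shows that the competitiveness is at least
$H+0.13h/(n+h)-o(1)>H+10^{-6}$.
\end{proof}

Together with Theorems~\ref{thm:exact} and~\ref{thm:eps}, this gives:

\begin{corollary}
For each fixed $0<\eps<10^{-6}$, the least number of bookmarks of an
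$(H_k+\eps)$-competitive algorithm is $\Omega(\log k)$ and
$O(\log k\,(\log\log k)^2)$, where the latter constant depends on $\eps$. For an
$H_k$-competitive algorithm it is $\Omega(\log k)$ and $O(\log^2k)$.
\end{corollary}

\section{Open Questions}\label{sec:open}

The main remaining question is whether $(\log k)^{1+o(1)}$ bookmarks suffice for
competitiveness exactly $H_k$. The algorithm $\calA_\eps$ does not settle it: its
learning rate is tied to its excess competitiveness, and the cost of leaving the
timed mode is inversely proportional to that rate. We also do not know whether
the factor $(\log\log k)^2$ in Theorem~\ref{thm:eps} can be removed. One factor
$\log\log k$ comes from Lemma~\ref{lem:influence} and the other from
Lemma~\ref{lem:leave}. Finally, our bounds are asymptotic and ignore running
time. They do not improve the algorithms of \cite{BLR} for $k=2$ and $k=3$.

\end{document}
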